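# Sharp Decay of the Particle Stability Constant in Linear Cryo-EM Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous cryo-electron microscopy (cryo-EM) can be posed as a stochastic inverse problem in which a conformational distribution is represented by $K$ particles. The recovery estimate of Sanchez Espinosa, Thiede and Yang involves a local inverse-stability constant $\gamma_K$, whose dependence on $K$ was left undetermined. We determine how large this constant can be when the noise is Gaussian and the structure depends affinely on a fixed number $d$ of bounded coordinates. For the KL divergence and the energy distance, at a fixed noise level, every placement of the particles satisfies
$$\log(1/\gamma_K)\ \ge\ \tfrac1d\,(d\cdot d!\,K)^{1/d}\log K-O(K^{1/d}).$$
Suitable placements attain this bound, leading constant included, for Gaussian deconvolution. They also attain it for almost every band-limited cryo-EM model with at least $2d+4$ Fourier shells, under any known law of the hidden poses. Consequently, the final form of the recovery estimate cannot tend to zero. Without its amplified bias, its best value for $n$ images in these models is of order $\log\log n/\log n$. The main tool is an interpolation theorem for first derivatives with a singly exponential bound, one degree above the dimension count. It also covers variable particle weights.

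**Key words.** cryo-EM, stochastic inverse problem, particle method, inverse stability, polynomial interpolation

**MSC codes.** 65J22, 62H30, 41A05, 41A63

## 1. Introduction

Many biomolecules function by changing shape. Cryo-EM records noisy projections of individual molecules, so its images carry information about the whole distribution of shapes. Computation requires a finite representation of that distribution, and it is natural to ask how many structures the images can determine stably.

Sanchez Espinosa, Thiede and Yang [1] use $K$ equally weighted structures, called particles, and move them to reduce a discrepancy between simulated and observed image distributions. With $n$ images, $M$ Monte Carlo samples and latent dimension $d$, their analysis ends in the estimate
$$W_2(\widehat\rho,\rho^\star)\lesssim \frac1{\sqrt{\gamma_K}}\Big[n^{-1/2}+\sqrt{\tfrac{dK\log M}{M}}+K^{-1/d}+\epsilon_{\rm opt}+\epsilon_{\rm model}\Big]+K^{-1/d}.\tag{1.1}$$
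They bound the linearized stability constant from above by $C\sigma^{-2}\lambda_{\min}(A_\pi)$, where $\sigma$ is the noise level and $A_\pi$ is an observability operator. That bound does not decay with $K$, so it does not tell us what (1.1) can deliver.

One line of earlier work studies a fixed model at high noise. There, sample complexity and Fisher information are governed by the lowest informative image moments [2, 3, 4]. A parallel hierarchy describes kernel matrices in the flat limit [5]. These results identify powers of the small parameter for a fixed number of structures.

A second line concerns many components. On the real line, exponential ill-conditioning and the rate $\log\log n/\log n$ are well understood [6, 7]. In fixed dimension, Anderson et al. [8] found stretched-exponentially close Gaussian mixtures on random centers. For cryo-EM reweighting, Mattingly, Evans and Cossio [9] study how noise limits the spacing of candidate structures. Mordant et al. [10] show that two candidates at distance $h$ force a curvature $O(h^2/\sigma^2)$, and they count the moments that a grid can match.

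Counting moments shows that some perturbation is hard to see. A converse requires a placement at which *every* perturbation is as visible as the count permits. The Alexander–Hirschowitz theorem [11] gives the rank of the corresponding interpolation problem for values and gradients, but it gives no condition number. We know of no earlier converse with the sharp exponent in arbitrary dimension.

We contribute three results. First, we bound the stability constant from above for all placements in affine models, using the standard moment method. Second, we prove a quantitative interpolation theorem, which gives a matching lower bound whenever image moments determine conformational moments in the sense of Assumption A2 below. Third, we verify that assumption for generic band-limited cryo-EM models with enough shells and hidden poses.

Section 2 states the main theorem, and Section 3 proves its upper bound. Section 4 develops the interpolation theorem. Section 5 proves the lower bound and returns to (1.1). Section 6 treats examples, and Section 7 concludes.

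## 2. The Stability Constant of a Particle Ensemble

### 2.1. The Imaging Model

Let $\Theta\subset\mathbb R^d$ be compact and convex, with nonempty interior. An image is
$$y=x(\theta,\omega)+\sigma Z\in\mathbb R^{d_y},\qquad Z\sim\mathcal N(0,I).$$
The pose $\omega$ is unobserved and has a known law $\pi$. The variables $\theta,\omega,Z$ are independent. We choose units so that $\sigma\ge1$. With $G_\sigma$ the noise density, put
$$q_\theta(y)=\int G_\sigma(y-x(\theta,\omega))\,d\pi(\omega),\qquad F(\rho)=\int q_\theta\,d\rho(\theta).$$
For a polynomial $P$, let $\|P\|$ be the Euclidean norm of its coefficients. We use two assumptions.

**A1.** Each map $x(\cdot,\omega)$ is affine. It is bounded by $R$ on $\Theta$, and its linear part has norm at most $R$.

**A2.** There are integers $s\ge0$, $N_0\geq1$ and a constant $C_0$ with the following property. For $N\ge N_0$, every polynomial $P$ of degree at most $N$ can be written as
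$$P(\theta)=\int Q(x(\theta,\omega))\,d\pi(\omega),\qquad \deg Q\le N+s,\quad \|Q\|\le C_0^N\|P\|.$$

Assumption A1 describes the linear model $x=H^\omega(V_0+\sum_i\theta_iV_i)$ used in the stability analysis of [1]. Assumption A2 is needed only for the lower bound. Section 6 verifies it with $s=0$ for deconvolution and with $s=1$ for generic band-limited cryo-EM.

### 2.2. Perturbations of the Particles

For $\boldsymbol\theta\in\Theta^K$, let $\rho_{\boldsymbol\theta}=K^{-1}\sum_k\delta_{\theta_k}$. Let $\nu$ be the number of free parameters per particle. We treat two cases together.

- If only positions vary, as in [1], then $\nu=d$ and we set $\mathsf j_\theta P=\nabla P(\theta)$.
- If weights vary too, then $\nu=d+1$ and we set $\mathsf j_\theta P=(P(\theta),\nabla P(\theta))$.

A perturbation $v\in(\mathbb R^\nu)^K$ acts on test functions by
$$\lambda_v(P)=\frac1K\sum_k v_k\cdot\mathsf j_{\theta_k}P,\qquad \|v\|^2=\frac1K\sum_k|v_k|^2.$$
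It is *admissible* if $\lambda_v(1)=0$. The admissible perturbations form a space of dimension $p=dK$ in the first case and $p=(d+1)K-1$ in the second. The image response is $h_v(y)=\lambda_v(\theta\mapsto q_\theta(y))$.

At $q=F(\rho_{\boldsymbol\theta})$, the tangent norms of $\sqrt{2\,\mathrm{KL}}$ and of the energy distance are
$$\|h\|_{\rm KL}^2=\int\frac{h^2}{q},\qquad \|h\|_{\rm E}^2=-\iint|y-y'|\,h(y)h(y')\,dy\,dy'.$$

**Definition 2.1** *(Stability constant).* For $D\in\{\mathrm{KL},\mathrm E\}$, set
$$\gamma^{D}(\boldsymbol\theta)=\min\{\|h_v\|_D^2: v\text{ admissible},\ \|v\|=1\},\qquad \Gamma_K^D=\sup_{\boldsymbol\theta\in\Theta^K}\gamma^D(\boldsymbol\theta).$$

For $\nu=d$ and distinct particles, this is the linearized constant of [1]. A small displacement $tv$ moves $\rho_{\boldsymbol\theta}$ by exactly $|t|\|v\|$ in $W_2$. Hence $\gamma^D(\boldsymbol\theta)$ is the supremum of the constants $\gamma_K$ for which
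$$\sqrt{\gamma_K}\,W_2(\rho,\rho_{\boldsymbol\theta})\le D(F(\rho),F(\rho_{\boldsymbol\theta}))$$
holds for all sufficiently small displacements of the particles.

### 2.3. The Main Result

Let $m=m_K$ be the least integer with $\binom{m+d}{d}-1\ge p$. Then $m=(\nu\,d!\,K)^{1/d}+O(1)$. Positive constants $c,C,K_0$ may depend on $d,d_y,\Theta,R$ and the constants in A2. They do not depend on $K$, $\sigma$ or the particles.

**Theorem 2.2.** *Let $\nu\in\{d,d+1\}$ and $\sigma\ge1$.*

*(i) Under A1, every $\boldsymbol\theta\in\Theta^K$ satisfies*
$$c\,\sigma^{-1}\gamma^{\rm E}(\boldsymbol\theta)\le\gamma^{\rm KL}(\boldsymbol\theta)\le\Big(\frac{C}{m\sigma^2}\Big)^{m}.\tag{2.1}$$

*(ii) Under A1 and A2, let $K\ge K_0$, $\boldsymbol\theta^0\in\Theta^K$ and $K^{-2}\le r\le1$. There is $\boldsymbol\theta\in\Theta^K$ with $\max_k|\theta_k-\theta^0_k|\le r$ and*
$$\sigma^{-1}\gamma^{\rm E}(\boldsymbol\theta)\ge\Big(\frac{c\,r^{2\nu}}{m\sigma^2}\Big)^{m+1+s}.\tag{2.2}$$

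*(iii) Under A1 and A2, draw $K\ge K_0$ particles independently from a bounded density on $\Theta$. Then (2.2) holds with $r=K^{-2}$, with probability at least $1-1/K$. Here the constants also depend on the density bound.*

Taking $r=1$ gives, for fixed $\sigma$ and either discrepancy,
$$\log\frac1{\Gamma_K^D}=\frac1d\,(\nu\,d!\,K)^{1/d}\log K+O(K^{1/d}).\tag{2.3}$$
Taking $r=1/\log K$ attains the same leading term along ensembles that converge to any prescribed law on $\Theta$. Taking $r=K^{-1/d}$ preserves an approximation error $O(K^{-1/d})$ and gives $\log(1/\gamma^D)\asymp K^{1/d}\log K$.

## 3. Moment Matching and the Upper Bound

We begin with a standard moment estimate; compare [2, 7]. A functional $\lambda$ on functions of $\theta$ induces a functional on functions of the noiseless image,
$$\mu(Q)=\lambda\Big(\theta\mapsto\int Q(x(\theta,\omega))\,d\pi(\omega)\Big).\tag{3.1}$$

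**Lemma 3.1.** *Assume A1. Let $\lambda$ be $\lambda_v$ with $\|v\|=1$, or a difference of two probability measures on $\Theta$. Suppose it annihilates all polynomials of degree less than $l$, where $l\ge1$. Then $h(y)=\lambda(\theta\mapsto q_\theta(y))$ satisfies*
$$\int \frac{h^2}{F(\rho)}\le\Big(\frac C{l\sigma^2}\Big)^l$$
*for every probability measure $\rho$ on $\Theta$.*

*Proof.* Translate image space so that $x$ has mean zero under $\rho\otimes\pi$. Then $|x|\le2R$, and Jensen's inequality gives $F(\rho)\ge e^{-2R^2}G_\sigma$.

Since $x$ is affine in $\theta$, we have $\mu(x^{\otimes j})=0$ for $j<l$. For $j\geq1$, we have $|\mu(x^{\otimes j})|\le(j+1)(2R)^j\le(4R)^j$. The identity
$$\int \frac{G_\sigma(y-x)G_\sigma(y-x')}{G_\sigma(y)}\,dy=e^{x\cdot x'/\sigma^2}$$
therefore yields
$$\int\frac{h^2}{G_\sigma}=\sum_{j\ge l}\frac{|\mu(x^{\otimes j})|^2}{j!\,\sigma^{2j}}\le e^{16R^2}\frac{(16R^2)^l}{l!\,\sigma^{2l}}.$$
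Now use $l!\ge(l/e)^l$. ∎

*Proof of Theorem 2.2(i).* By the minimality of $m$, there are fewer than $p$ nonconstant monomials of degree below $m$. Some admissible unit vector $v$ annihilates all of them. Lemma 3.1 gives the second inequality.

For a positive semidefinite kernel $k$, Cauchy–Schwarz gives
$$\iint k(y,y')h(y)h(y')\le\Big(\int\sqrt{k(y,y)}\,|h|\Big)^2\le\Big(\int k(y,y)\,q\Big)\|h\|^2_{\rm KL}.\tag{3.2}$$
The energy distance has kernel $|y|+|y'|-|y-y'|$, and $\int 2|y|\,q\le C\sigma$. This gives the first inequality. ∎

By (3.2), the upper bound also applies to every maximum mean discrepancy (MMD) with a bounded kernel. The obstruction is not an artifact of linearization.

**Proposition 3.2.** *Assume A1 and take $\nu=d$. Suppose the points $\theta_k$ are $4\varepsilon$-separated and the balls $B(\theta_k,\varepsilon)$ lie in $\Theta$. There are two ensembles $\rho^\pm$, each with one particle in every closed ball, such that*
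$$W_2(\rho^+,\rho^-)\ge\frac{2\varepsilon}{\sqrt K},\qquad \mathrm{KL}\big(F(\rho^+)\,\|\,F(\rho^-)\big)\le\Big(\frac C{m\sigma^2}\Big)^m.$$
*If $n\le\frac12(m\sigma^2/C)^m$, every estimator based on $n$ images has $W_2$ error at least $\varepsilon/\sqrt K$, with probability at least $1/4$, at one of the two.*

*Proof.* The set $\{v:\max_k|v_k|=1\}$ is a centrally symmetric sphere of dimension $dK-1$. Map $v$ to the moments of $\rho_{\boldsymbol\theta+\varepsilon v}$ of degrees $1,\dots,m-1$. There are at most $dK-1$ of them. By the Borsuk–Ulam theorem, they agree at some pair $\pm v$.

Set $\rho^\pm=\rho_{\boldsymbol\theta\pm\varepsilon v}$. If $|v_k|=1$, then $\theta_k+\varepsilon v_k$ is at distance at least $2\varepsilon$ from every atom of $\rho^-$. This proves the first bound. The second follows from Lemma 3.1 and $\mathrm{KL}\le\chi^2$. By Pinsker's inequality, the two sample laws are within $1/2$ in total variation, and Le Cam's two-point argument gives the last claim. ∎

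## 4. Stable Interpolation of First Derivatives

To preserve the leading constant in (2.3), we must interpolate at degree $(1+o(1))m$ and lose only a factor $e^{o(m\log m)}$. We will use degree $m+1$ and lose $C^m$.

Let $\Pi_N$ be the complex polynomials in $d$ variables of degree at most $N$, where $N\ge1$. Let $\Omega$ be a fixed convex body in $\mathbb R^d$ or $\mathbb C^d$. We use the following standard facts for nonzero $P\in\Pi_N$.

- **(F1)** The supremum and $L^2$ norms of $P$ on $\Omega$ lie between $C^{-N}\|P\|$ and $C^N\|P\|$. Thus unitary changes of variables and bounded translations alter $\|P\|$ by at most a factor $C^N$.
- **(F2)** On a real ball of radius $r\le1$ with center in a fixed bounded set, $\sup|P|\ge(cr)^N\|P\|$. This follows from (F1) by translation and dilation.
- **(F3)** The set $\{z\in\Omega:|P(z)|\le\varepsilon^N\|P\|\}$ has measure at most $C\varepsilon$.
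- **(F4)** In one variable, the mean of $|P'/P|$ over the unit disc $\mathbb D$ is at most $2N$, since $P'/P=\sum_i(t-z_i)^{-1}$. Consequently, the mean of $|\nabla P|/|P|$ over a fixed ball in $\mathbb C^d$ is at most $CN$.

Fact (F3) follows from (F1) and the Remez inequality of Brudnyi and Ganzburg [12], applied to $|P|^2$. That inequality states that $\sup_\Omega|f|\le(4k|\Omega|/|E|)^{\deg f}\sup_E|f|$ for a real polynomial $f$, a convex body $\Omega\subset\mathbb R^k$ and a measurable set $E\subset\Omega$.

### 4.1. Growth Away from a Zero

Very close to a zero, $|f'/f|$ is large, but $f$ itself may be extremely small. The next lemma finds a scale at which both are controlled.

**Lemma 4.1.** *There are absolute constants $\kappa,C>0$ with the following property. Let $B\ge2$, and let $f\ne0$ be a polynomial in one variable with $\deg f\le N$ and $f(0)=0$. For some dyadic $\delta\le1/4$, the inequalities*
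$$|f'(t)|\ge\tfrac14BN\delta^{-1/2}|f(t)|,\qquad |f(t)|\ge e^{-CBN}\|f\|$$
*both hold on at least a fraction $\kappa$ of the complex disc $\{|t|\le2\delta\}$.*

*Proof.* Let $z_i$ be the zeros of $f$, with multiplicity, and let $Z(u)$ count those with $|z_i|\le u$. Since $1\le Z\le N$, there is a largest dyadic $\delta$ with $Z(\delta)\ge BN\sqrt\delta$, and $\delta\le B^{-2}$. By maximality, $Z(u)\le BN\sqrt{2u}$ for all $u\ge\delta$.

Put $\Lambda=BN\delta^{-1/2}$ and $u_i=\max(\delta,|z_i|)$. Then
$$\sum_i\frac1{u_i}=\int_\delta^\infty\frac{Z(u)}{u^2}\,du\le3\Lambda,\qquad \sum_i\log^+\frac1{u_i}=\int_\delta^1\frac{Z(u)}u\,du\le3BN.\tag{4.1}$$

Let $t$ be uniform on $\{|t|\le2\delta\}$. Treating $|z_i|\le4\delta$ and $|z_i|>4\delta$ separately gives $\|(t-z_i)^{-1}\|_{L^{3/2}}\le C/u_i$. Hence $\|f'/f\|_{L^{3/2}}\le C\Lambda$.

For almost every $u\in[\delta,2\delta]$, the argument principle shows that the mean of $|f'/f|$ on $|t|=u$ is at least $Z(u)/u\ge\Lambda/2$. These circles fill three quarters of the disc. By Hölder's inequality,
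$$\tfrac38\Lambda\le\mathbb E|f'/f|\le\tfrac14\Lambda+C\Lambda\,\mathbb P(|f'/f|\ge\Lambda/4)^{1/3}.$$
The first inequality of the lemma therefore holds with probability at least $2\kappa$, for an absolute $\kappa>0$.

Let $a$ be the leading coefficient of $f$. The Mahler measure $\mathcal M=|a|\prod_i\max(1,|z_i|)$ satisfies $\mathcal M\ge2^{-N}\|f\|$. Jensen's inequality gives
$$\mathbb E\log^+\frac{\max(1,|z_i|)}{|t-z_i|}\le\log\Big(1+\frac{C\max(1,|z_i|)}{u_i}\Big)\le C+\log^+\frac1{u_i}.$$
Summing and using (4.1), we obtain $\mathbb E\log^+(\mathcal M/|f|)\le CBN$. By Markov's inequality, after enlarging $C$, the second inequality of the lemma fails with probability at most $\kappa$. ∎

### 4.2. Uniqueness Across a Hyperplane

The following is a quantitative uniqueness statement for a first-order Cauchy problem. No pointwise lower bound on the coefficients is assumed.

**Lemma 4.2.** *Let $\mathcal L=X_0+\sum_{j=1}^dX_j\partial_j$ have coefficients in $\Pi_N$, with $\|\mathcal L\|:=\max_{j\ge0}\|X_j\|>0$. Suppose $\mathcal LW=0$ for some nonzero $W\in\Pi_N$. Then there is a complex affine hyperplane $\mathcal H$ such that*
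$$\|\mathcal LP\|\ge C^{-N}\|\mathcal L\|\,\|P\|\qquad\text{for all }P\in\Pi_N\text{ vanishing on }\mathcal H.$$
*The constant depends only on $d$.*

*Proof.* Normalize $\|\mathcal L\|=1$ and write $X=(X_1,\dots,X_d)$. Let $\Omega\subset\mathbb C^d$ be the ball of radius $d+1$ about the origin.

*Step 1: the direction.* Fix $\varepsilon>0$. We claim that there are $A=A(d,\varepsilon)\ge2$ and a unit vector $e$ such that
$$|X_0|\le AN|X|,\qquad |X|\ge A^{-3N},\qquad |\langle X,e\rangle|\ge|X|/A\tag{4.2}$$
hold on $\Omega$ outside a set $\mathcal B$ of measure at most $\varepsilon$.

Since $X_0=-X\cdot\nabla W/W$, fact (F4) gives the first inequality outside measure $C/A$. By (F3), $\max(|X_0|,|X|)\ge A^{-N}$ outside measure $C/A$. Together these imply the second inequality. For a uniformly random $e$, the probability that the third fails at a given point tends to zero as $A\to\infty$, uniformly in the point and in $X$. Fubini's theorem proves the claim.

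After a unitary change of variables, $e$ is the first coordinate vector. Write $z=(t,w)\in\mathbb C\times\mathbb C^{d-1}$. If $d=1$, the variable $w$ is simply absent.

*Step 2: the position.* Call $(t_0,w)$ *bad* if the slice $\{t:(t,w)\in\mathcal B\}$ fills more than a fraction $\kappa/3$ of some disc centered at $t_0$. By the Hardy–Littlewood maximal inequality in $t$, the bad points have measure at most $C\varepsilon/\kappa$.

Choose $\varepsilon=\varepsilon(d)$ small. Then, for some $t_0\in\mathbb D$, at most a quarter of the points $w\in\mathbb D^{d-1}$ make $(t_0,w)$ bad. Translate $t_0$ to $0$ and put $\mathcal H=\{t=0\}$. This choice does not involve $P$.

*Step 3: a transversal line.* Let $P$ vanish on $\mathcal H$, with $\|P\|=1$ in the new coordinates. View $P$ as a polynomial in $t$ and apply (F3) to its coefficient of largest norm. We obtain
$$\|P(\cdot,w)\|\ge C^{-N}\tag{4.3}$$
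outside a quarter of $\mathbb D^{d-1}$.

Let $I_\delta(w)$ be the mean of $|\nabla_wP|/|P|$ over $|t|\le2\delta$. By (F4), its mean in $w$ is at most $2dN$. Thus $\sum_\delta\sqrt\delta\,I_\delta(w)$, summed over dyadic $\delta\le1$, has mean at most $8dN$. Outside another quarter of $\mathbb D^{d-1}$,
$$I_\delta(w)\le32\,dN\delta^{-1/2}\qquad\text{for all dyadic }\delta\le1.\tag{4.4}$$
Fix $w$ such that $(0,w)$ is not bad and both (4.3) and (4.4) hold.

*Step 4: a point on the line.* Apply Lemma 4.1 to $P(\cdot,w)$ with $B=4A(96d/\kappa+A+1)$. Its conclusions hold on a fraction $\kappa$ of some disc $|t|\le2\delta$. On that disc, (4.2) fails on a fraction at most $\kappa/3$. By (4.4), the inequality
$$|\nabla_wP|\le(96d/\kappa)N\delta^{-1/2}|P|$$
also fails on a fraction at most $\kappa/3$. At some point, therefore, all of these inequalities hold. There
$$|\mathcal LP|\ge|X|\Big(\frac{|\partial_tP|}A-|\nabla_wP|-AN|P|\Big)\ge|X|\,|P|\ge C^{-N}.$$
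Fact (F1) turns this into the stated bound in the original coordinates. ∎

### 4.3. Placing the Particles

**Lemma 4.3.** *Let $\mathcal V\subset\Pi_N$ be a complex subspace with $\dim\mathcal V>\binom{N+d-1}{d-1}$. There are $P_1,\dots,P_\nu\in\mathcal V$ of norm one such that $J(z)=\det(\mathsf j_zP_1,\dots,\mathsf j_zP_\nu)$ satisfies $\|J\|\ge C^{-N}$.*

*Proof.* If $\nu=d$, put $W=1$ and start from the list $(z_1,\dots,z_d)$, whose determinant is $1$. If $\nu=d+1$, choose $W\in\mathcal V$ of norm one and start from $(W,z_1W,\dots,z_dW)$. Its determinant is $W^{d+1}$, which has norm at least $C^{-N}$ by (F1).

We replace the last $d$ entries by elements of $\mathcal V$, one at a time. As a function of the entry being replaced, the determinant is a first-order operator $\mathcal L$ with coefficients of degree at most $2\nu N$. It annihilates $W$. It maps the old entry to the old determinant, so $\|\mathcal L\|\ge C^{-N}$.

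Let $\mathcal H$ be the hyperplane given by Lemma 4.2, with degree bound $2\nu N$. The restrictions of $\Pi_N$ to $\mathcal H$ form a space of dimension $\binom{N+d-1}{d-1}$. Hence some $P\in\mathcal V$ of norm one vanishes on $\mathcal H$. The new determinant $\mathcal LP$ has norm at least $C^{-N}$, with a larger $C$. There are only $d$ steps. ∎

We now choose the particles by maximizing a determinant, as in the classical construction of Fekete points.

**Theorem 4.4** *(Stable interpolation).* *Suppose $\nu(K-1)<\binom{N-1+d}{d}$. Given $\boldsymbol\theta^0\in\Theta^K$ and $0<r\le1$, there is $\boldsymbol\theta\in\Theta^K$ with $\max_k|\theta_k-\theta_k^0|\le r$ and the following property. For each $k$ and each unit vector $e\in\mathbb R^\nu$, some real $P\in\Pi_N$ satisfies*
$$\mathsf j_{\theta_k}P=e,\qquad \mathsf j_{\theta_l}P=0\quad(l\ne k),\qquad \|P\|\le(C/r)^{\nu N}.\tag{4.5}$$
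*Independent samples from a bounded density on $\Theta$ have this property for $r=K^{-2}$ with probability at least $1-1/K$, where $C$ then also depends on the density bound.*

*Proof.* Represent the components of $P\mapsto\mathsf j_\theta P$ by $\nu$ vectors in the Euclidean space of real polynomials of degree at most $N$. For a list of points, let $\mathcal G$ be the Gram determinant of all the associated vectors.

Fix at most $K-1$ points, and let $\mathcal V$ consist of the polynomials with $\mathsf jP=0$ at each of them. Adjoining a point $\theta$ multiplies $\mathcal G$ by
$$\Delta(\theta)=\det(T_\theta T_\theta^\top),\qquad T_\theta:\mathcal V\to\mathbb R^\nu,\quad T_\theta P=\mathsf j_\theta P.$$
The hypothesis gives
$$\dim\mathcal V>\binom{N+d}d-\binom{N-1+d}d=\binom{N+d-1}{d-1}.$$
Apply Lemma 4.3 to the complexification of $\mathcal V$. The Cauchy–Binet formula and Hadamard's inequality give $\Delta\ge|J|^2$, where $\deg J\le\nu N$ and $\|J\|\ge C^{-N}$. By convexity, each set $\Theta_k=\Theta\cap\overline B(\theta_k^0,r)$ contains a ball of radius $cr$. Hence (F2) gives
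$$\max_{\Theta_k}\Delta\ge(cr)^{2\nu N}.\tag{4.6}$$

Adding points successively shows that $\mathcal G$ is positive somewhere on $\prod_k\Theta_k$. Let $\boldsymbol\theta$ maximize it there. With the other points fixed, each $\theta_k$ maximizes the corresponding $\Delta$, so $\Delta(\theta_k)\ge(cr)^{2\nu N}$ by (4.6). Since $\|T_{\theta_k}\|\le C^N$, all $\nu$ singular values of $T_{\theta_k}$ are at least $(cr)^{\nu N}$, with a smaller $c$. This is (4.5).

For random particles, condition on all points except $\theta_k$. By (F3) applied to $J$, we have $\Delta(\theta_k)\ge(cK^{-2})^{2\nu N}$ except with probability $K^{-2}$. A union bound over $k$ finishes the proof. ∎

The degree $N=m+1$ always satisfies the hypothesis, and it cannot in general be lowered to $m$. For example, $\nu=d=K=3$ gives $m=2$. Yet every quadratic obeys $\sum_k\nabla P(\theta_k)\cdot(\theta_{k+1}-\theta_{k-1})=0$, with indices modulo $3$.

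## 5. Optimal Stability and Sample Complexity

### 5.1. The Lower Bound

*Proof of Theorem 2.2(ii) and (iii).* Take the particles from Theorem 4.4 with $N=m+1$. Let $v$ be admissible with $\|v\|=1$, and let $\mu$ be induced by $\lambda_v$ as in (3.1).

*Step 1: a large image moment.* Choose $k$ with $|v_k|\ge1$, and take $e=v_k/|v_k|$ in (4.5). Then $\lambda_v(P)\ge1/K$. Assumption A2 provides $Q$ with
$$\mu(Q)\ge1/K,\qquad \deg Q\le N+s,\qquad \|Q\|\le(C/r)^{\nu N}.$$
Both $K$ and the number of monomials of $Q$ are at most $C^m$. Consequently,
$$|\mu(x^\alpha)|\ge(cr)^{\nu N}\qquad\text{for some }|\alpha|\le N+s.\tag{5.1}$$

*Step 2: passage to Fourier space.* Put $\tau=\sigma\sqrt m$ and
$$f(\zeta)=\mu\big(e^{i(m/\tau)\zeta\cdot x}\big)=\sum_\beta\frac{(im/\tau)^{|\beta|}}{\beta!}\,\mu(x^\beta)\,\zeta^\beta .$$
The energy norm has the representation $\|h\|_{\rm E}^2=c_{d_y}\int|\hat h(\xi)|^2|\xi|^{-d_y-1}d\xi$; see [13]. Here $\hat h_v(\xi)=\mu(e^{i\xi\cdot x})e^{-\sigma^2|\xi|^2/2}$. Substituting $\xi=\sqrt m\,\zeta/\sigma$ and keeping only the unit ball $U$ gives
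$$\|h_v\|_{\rm E}^2\ge c\,\sigma m^{-1/2}e^{-m}\|f\|_{L^2(U)}^2.\tag{5.2}$$

*Step 3: excluding cancellation.* We have $\alpha!\le(N+s)^{|\alpha|}$ and $\tau\ge1$. By (5.1), the coefficient of $\zeta^\alpha$ in $f$ has modulus at least
$$a:=(cr)^{\nu N}\tau^{-(N+s)}.$$
Also, $r\ge K^{-2}\ge(m+1)^{-2d}$ and $\tau\ge\sqrt m$. Thus $a\ge\tau^{-bm}$ for a fixed integer $b\geq2$ and all large $m$.

Let $f_T$ be the Taylor polynomial of $f$ of degree $T=(2b+1)m$. Fact (F1), in dimension $d_y$, gives $\|f_T\|_{L^2(U)}\ge C_1^{-T}a$. For $j\ge m$, the part of $f$ of degree $j$ is bounded on $U$ by
$$(j+1)\frac{(Rm/\tau)^j}{j!}\le\Big(\frac{2eR}\tau\Big)^j.$$
Hence $\|f-f_T\|_{L^2(U)}\le(C_2/\tau)^T$ for large $m$. Once $\sqrt\tau\ge C_1C_2$, this remainder is at most
$$C_1^{-T}\tau^{-T/2}\le C_1^{-T}a\,\tau^{-m/2}\le\tfrac12C_1^{-T}a.$$
All these largeness conditions hold for $K\ge K_0$, uniformly in $\sigma\geq1$.

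Therefore $\|f\|_{L^2(U)}\ge c^ma$. Inserting this in (5.2) and using $r\le1$ proves (2.2). ∎

### 5.2. Limits of the Recovery Estimate

We take the dimension in (1.1) to be the number $d$ of coordinates.

**Corollary 5.1.** *Fix $\sigma$ and let $\nu=d$.*

*(a) Assume A1. For the KL divergence, the energy distance or a bounded-kernel MMD, the right side of (1.1) tends to infinity with $K$. It is bounded below by a positive constant over all $n,K,M$.*

*(b) Assume A1 and A2, and let $D\in\{\mathrm{KL},\mathrm E\}$. Keep only the statistical term in the bracket of (1.1), and use the best possible stability constant. As $n\to\infty$,*
$$\inf_K\Big[(n\Gamma_K^D)^{-1/2}+K^{-1/d}\Big]\sim(d\cdot d!)^{1/d}\,\frac{\log\log n}{\log n}.$$
*The largest $K$ with $n\Gamma_K^D\ge1$ is asymptotic to $(d\cdot d!)^{-1}(\log n/\log\log n)^d$.*

*Proof.* By (2.1) and (3.2), we have $\gamma_K^{-1/2}K^{-1/d}\ge(cm)^{m/2}K^{-1/d}$. This sequence is positive and tends to infinity, which proves (a).

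For (b), Theorem 2.2 gives $\log(1/\Gamma_K^D)\sim m_K\log m_K$. Put $m^*=\log n/\log\log n$ and fix $\varepsilon\in(0,1)$. For large $n$, the inequality $m_K\ge(1+\varepsilon)m^*$ implies $n\Gamma^D_K<1$. On the other hand, $m_K\sim(1-\varepsilon)m^*$ implies $n\Gamma_K^D\ge n^{\varepsilon/2}$. Both claims now follow from $m_K\sim(d\cdot d!\,K)^{1/d}$. ∎

## 6. Examples

### 6.1. Gaussian Deconvolution

For $x(\theta,\omega)=\theta$, Assumption A2 holds with $Q=P$ and $s=0$. This is the forward model of the one-dimensional test system in [1], taken in any dimension. With $\nu=d+1$, formula (2.3) describes the largest possible least eigenvalue of the Fisher information of a Gaussian location mixture at equal weights, with centers in $\Theta$.

Regular placement does not attain the optimum when $\nu=d\ge3$. On a Cartesian grid with $K=k^d$ points, let $v_l=w_le_1$, where the $w_l$ are the weights of the tensor divided difference of order $k-1$ in each variable. Then $\lambda_v$ annihilates every polynomial of degree at most $d(k-1)$. Lemma 3.1 gives
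$$\log(1/\gamma^{\rm KL})\ge(1-o(1))K^{1/d}\log K.$$
This exceeds (2.3) at leading order, because $d\cdot d!<d^d$ for $d\ge3$.

### 6.2. Cryo-EM with Hidden Poses

We use the spherical-shell model of [2]. Fix a band limit $L\ge1$ and radii $\varrho_1,\dots,\varrho_S$ at which a radial contrast transfer function takes nonzero values $c_j$. A real volume is specified on these shells by
$$\hat V(\varrho_ju)=\sum_{\ell=0}^Li^\ell\,Y_{j\ell}(u),\qquad |u|=1,$$
where $Y_{j\ell}$ is a real homogeneous harmonic polynomial of degree $\ell$.

Let $u,u'$ be the first two rows of the rotation $\omega$. By the Fourier slice theorem, the noiseless image consists of the real and imaginary parts of the Fourier coefficients of
$$\varphi\mapsto c_j\hat V\big(\varrho_j(u\cos\varphi+u'\sin\varphi)\big),\qquad 1\le j\le S.$$
Coordinates made redundant by conjugate symmetry may be dropped. We take $V=V_0+\sum_{k=1}^d\theta_kV_k$, so A1 holds.

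**Proposition 6.1.** *Let $S\ge2d+4$. For Lebesgue-almost every $(V_0,\dots,V_d)$, Assumption A2 holds with $s=1$ for every law $\pi$ on $SO(3)$, with constants independent of $\pi$.*

*Proof.* Put $a=(u-iu')/2$. Then $a\cdot a=0$, $|a|^2=1/2$, and $u\cos\varphi+u'\sin\varphi=ae^{i\varphi}+\bar ae^{-i\varphi}$. On shell $j$, the coefficient of $e^{iL\varphi}$ is $c_ji^Lb_j$, where
$$b_j(a,\theta)=\sum_{k=0}^d\theta_kY^{(k)}_{jL}(a),\qquad\theta_0=1,$$
and $Y^{(k)}_{jL}$ belongs to $V_k$. Thus each $b_j$ is a fixed complex-valued linear function of the noiseless image.

Let $\mathcal C\subset\mathbb P^2$ be the conic $a\cdot a=0$. Complex harmonic polynomials of degree $L$ restrict isomorphically onto the sections of $\mathcal O(L)$ on $\mathcal C$. Hence the $b_j$ range freely over a real form of the space of sections of the very ample bundle $\mathcal O(L,1)$ on $\mathcal C\times\mathbb P^d$.

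We use two classical facts.

1. On a smooth projective variety of dimension $e$, a general list of at least $2e+2$ sections of a very ample line bundle defines an embedding [14, Ch. II, §5.4].
2. For a closed subvariety of projective space and all large $k$, every section of $\mathcal O(k)$ is the restriction of a form of degree $k$. This is Serre's vanishing theorem [15, Thm. III.5.2] applied to the ideal sheaf.

Here $e=d+1$, and a proper algebraic subset meets a real form in a null set. So, for almost every model, there is $k_0$ such that
$$a_l^{Lk}\theta^\alpha=Q_{l,k,\alpha}(b_1,\dots,b_S)\qquad(k\ge k_0,\ |\alpha|\le k,\ l=1,2,3),$$
with $Q_{l,k,\alpha}$ a form of degree $k$.

We can arrange that $\|Q_{l,k,\alpha}\|\le C^k$. Write $k$ as a sum of integers in $[k_0,2k_0)$, split $\alpha$ accordingly, and multiply the corresponding forms. These come from a fixed finite list, and the $\ell^1$ norm of coefficients is submultiplicative.

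Now let $N\ge2k_0$ and $k=\lceil N/2\rceil$. Any monomial of degree at most $N$ is $\theta^{\alpha+\beta}$ with $|\alpha|,|\beta|\le k$. For real $\theta$,
$$\sum_{l=1}^3Q_{l,k,\alpha}(b)\,\overline{Q_{l,k,\beta}(b)}=\Big(\sum_{l=1}^3|a_l|^{2Lk}\Big)\theta^{\alpha+\beta}.$$
The left side is a polynomial in the image, of degree $2k\le N+1$ and norm at most $C^N$. The factor in parentheses depends only on the pose and is at least $6^{-Lk}$. Integrating against $\pi$ and dividing by the mean of that factor proves A2 for monomials. Linearity gives the general case. ∎

For these models, Theorem 2.2 gives
$$\Big(\frac c{m\sigma^2}\Big)^{m+2}\le\Gamma_K^{\rm KL}\le\Big(\frac C{m\sigma^2}\Big)^m$$
for all $K\ge K_0$, all $\sigma\ge1$ and all $\pi$. In particular, uniformly random hidden poses and a single known pose have the same leading exponent.

### 6.3. Nonlinear Atomic Models

The nanocluster example of [1] is nonlinear in $\theta$, but a weaker upper bound still applies. Fix $\sigma$. Suppose that $x(\cdot,\omega)$ is entire and is bounded on each complex ball uniformly in $\omega$. This holds for pixel images of Gaussian atoms whose centers depend affinely on $\theta$.

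We have $F(\rho)\ge ce^{-C|y|}G_\sigma$ uniformly in $\rho$. The map $\theta\mapsto q_\theta$ is entire with values in $L^2(e^{C|y|}G_\sigma^{-1}dy)$. The unit vector $v$ chosen in the proof of Theorem 2.2(i) annihilates its Taylor polynomial of degree $m-1$. Cauchy's estimates for the remainder give
$$\Gamma_K^{\rm KL}\le C_A\,A^{-m}\qquad\text{for every }A>1.$$
Thus Corollary 5.1(a) also holds for these models. We do not prove a matching lower bound for them.

## 7. Conclusion and Discussions

In the affine models covered by Theorem 2.2, the best stability of a $K$-particle representation is set by a count of moments. The logarithm of the inverse constant grows as in (2.3). Its leading term is the same for the KL divergence and the energy distance. For the generic models of Section 6.2, it is also the same for every acquisition law. The polynomial terms in (1.1) therefore do not yield a polynomial recovery rate.

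Corollary 5.1 limits an error estimate, and it does not show that the estimator of [1] is inconsistent. Our lower bounds on stability are local and give no algorithm for finding the particles.

Several questions remain. The constants inside the exponential bounds are not optimized and may grow quickly with $d$. For the exact $W_2$-optimal approximation of a given law, we prove only the upper bound, since the lower bound requires moving the particles slightly. Finally, the sharp exponent for nonlinear atomic models is not determined here.

## References

[1] D. Sanchez Espinosa, E. H. Thiede, and Y. Yang, *Cryo-EM as a stochastic inverse problem*, arXiv:2509.05541, 2025.

[2] A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, and A. S. Wein, *Estimation under group actions: recovering orbits from invariants*, Appl. Comput. Harmon. Anal., 66 (2023).

[3] Z. Fan, R. R. Lederman, Y. Sun, T. Wang, and S. Xu, *Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM*, Ann. Statist., 52 (2024).

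[4] A. Katsevich and A. S. Bandeira, *Likelihood maximization and moment matching in low SNR Gaussian mixture models*, Comm. Pure Appl. Math., 76 (2023).

[5] S. Barthelmé and K. Usevich, *Spectral properties of kernel matrices in the flat limit*, SIAM J. Matrix Anal. Appl., 42 (2021).

[6] A. Moitra and G. Valiant, *Settling the polynomial learnability of mixtures of Gaussians*, FOCS, 2010.

[7] Y. Wu and P. Yang, *Optimal estimation of Gaussian mixtures via denoised method of moments*, Ann. Statist., 48 (2020).

[8] J. Anderson, M. Belkin, N. Goyal, L. Rademacher, and J. Voss, *The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures*, COLT, 2014.

[9] H. H. Mattingly, L. Evans, and P. Cossio, *Measurement-limited learning of conformational heterogeneity in cryo-electron microscopy*, arXiv:2606.14449, 2026.

[10] G. Mordant, L. Evans, D. Silva-Sánchez, P. Cossio, and R. Lederman, *On the discretization of the object space in inverse problems with application to cryo-electron microscopy*, arXiv:2609.01688, 2026.

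[11] J. Alexander and A. Hirschowitz, *Polynomial interpolation in several variables*, J. Algebraic Geom., 4 (1995).

[12] Yu. A. Brudnyi and M. I. Ganzburg, *On an extremal problem for polynomials in $n$ variables*, Math. USSR Izv., 7 (1973).

[13] G. J. Székely and M. L. Rizzo, *Energy statistics: a class of statistics based on distances*, J. Statist. Plann. Inference, 143 (2013).

[14] I. R. Shafarevich, *Basic Algebraic Geometry 1*, Springer, 2013.

[15] R. Hartshorne, *Algebraic Geometry*, Springer, 1977.
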